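\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Speedup Needed for Tractable Feasibility-Optimal Scheduling\\ in Memoryless Unreliable Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master runs several applications on $M$ specialized, unreliable workers. Jobs arrive at random, and a job counts only if \textit{all} its tasks finish within one frame. The tractable algorithm of Hsu, Huang, and Shieh guarantees a $1/\sqrt{M}$ fraction of the feasibility region. We determine, up to a constant factor, how much faster the workers must be for a tractable algorithm to fulfill the \textit{whole} region. We assume that a worker makes one attempt per slot and that attempts succeed independently, with known probabilities of at most $1-\delta$. A speedup of order $\log(1/\delta)/\log\log(1/\delta)$ then suffices for a randomized algorithm with polynomial running time and polynomial convergence time. The speedup does not depend on the numbers of workers, applications, slots, or tasks per job, although the benchmark is fully adaptive and computationally unbounded. Unless $\mathrm{NP}=\mathrm{RP}$, this order is optimal. The general constant is large. For the original one-slot model, a speedup of four suffices whenever the success probabilities are at most $11/12$.
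\end{abstract}

\section{Introduction}

Distributed computing networks split a job into tasks and send each task to a worker of the right type. When the job has a hard deadline, one late task wastes the work done on all the others. Hsu, Huang, and Shieh \cite{hsu} modeled this situation with random jobs and $M$ unreliable workers, and asked which requirements on the average numbers of completed jobs can be fulfilled. Their max-weight algorithm fulfills every strictly feasible requirement, but it solves a set packing problem in each frame. Their greedy algorithm is tractable, but guarantees only a $1/\sqrt M$ fraction of the requirement. The packing problem itself has no $M^{1/2-\epsilon}$-approximation unless $\mathrm{NP}=\mathrm{ZPP}$ \cite{hkt,hastad}.

An operator who has promised a requirement cannot deliver a small fraction of it, but can install faster workers. We ask how much faster they must be. This measure, the \textit{speedup}, is standard for switches \cite{dai} and for online scheduling \cite{kp}. A fast worker should be able to move on to another task within a frame, so we divide frames into slots as in \cite{hbk}. The model of \cite{hsu} is the case of one slot. With several slots the optimal scheduler is far stronger, because it can observe which jobs are making progress and redirect the workers to them.

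Earlier work on timely throughput treats single-task jobs \cite{hbk,lashgari}, packets under average resource constraints \cite{singh}, or one coded job at a time \cite{yang}. The results closest to ours concern packing. For reliable workers, randomized rounding overloads a worker by a factor $O(\log M/\log\log M)$ \cite{rt}, and packing remains hard to approximate within a power of $M$ for every constant capacity \cite{ck}. For stochastic packing, the known ratios grow with the number of resources \cite{dgv} or with the number used by one job \cite{brubach}. We know of no earlier guarantee for the present problem that is independent of both.

In this paper, we show that the necessary speedup is governed by the \textit{unreliability} of the workers alone. Suppose that attempts are independent and that each fails with a known probability of at least $\delta\in(0,1)$. Put
\begin{align}
\sigma(\delta)=\frac{\ln(1/\delta)}{\ln(1+\ln(1/\delta))}. \label{eq:sigma}
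\end{align}
Our main result (Theorem~\ref{theorem:main}) is that a speedup of $O(\sigma(\delta))$ lets a polynomial-time algorithm fulfill every requirement that any algorithm can fulfill at the original speed. It holds for every number of slots and every job distribution. For one-slot frames we give a simpler algorithm with small constants (Theorem~\ref{theorem:one}). Conversely, unless $\mathrm{NP}=\mathrm{RP}$, an algorithm with polynomial running and convergence times needs a speedup of $\Omega(\sigma(\delta))$, already for one-slot frames (Theorem~\ref{theorem:lower}). Thus a constant speedup removes the computational barrier for any fixed level of unreliability, and no constant does so for all levels.

We use several known tools: positive correlation in packing \cite{srinivasan}, relaxation to single-job policies \cite{whittle,singh}, approximate separation \cite{carr}, random delays \cite{lmr}, and simulated outcomes \cite{gn}. The new step is to spend the extra speed so that a job with many risky tasks \textit{remaining} asks for workers exponentially rarely. Such jobs can then receive priority, and the losses from interference telescope to a constant however large the job is.

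\section{System overview}

\subsection{Network model}

There are $N$ applications $A_1,\dots,A_N$ and $M$ workers $W_1,\dots,W_M$. At the start of frame $t=1,2,\dots$, application $A_i$ generates a job $J_i(t)\subseteq\{1,\dots,M\}$, which has one task for worker $W_j$ for each $j\in J_i(t)$. The empty set means no job. The vectors $\mathbf J(t)=(J_1(t),\dots,J_N(t))$ are i.i.d.\ over frames. Their distribution is arbitrary and unknown to the master.

A frame consists of $T$ slots. In each slot, each worker \textit{attempts} at most one task, chosen by the master. An attempt by $W_j$ at the task of $A_i$ finishes that task with probability $P_{i,j}$, independently of everything else. Outcomes are reported after every slot. The master knows the rational numbers $P_{i,j}$, and throughout we assume
\begin{align}
0<P_{i,j}\le 1-\delta\quad\text{for all } i,j. \label{eq:delta}
\end{align}
We write $q_{i,j}=1-P_{i,j}$. A job is \textit{completed} if all its tasks finish within its frame, and it expires otherwise. When $T=1$, attempting only part of a job is useless, and we recover the model of \cite{hsu}.

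With \textit{speedup} $s$, a frame has $sT$ slots, while the jobs and the probabilities $P_{i,j}$ are unchanged.

\subsection{Problem formulation}

Let $e_i(t)\in\{0,1\}$ indicate that $A_i$ has a job completed in frame $t$, and let $\bar e_i(t)=\frac1t\sum_{\tau=1}^tE[e_i(\tau)]$. A scheduling algorithm \textit{fulfills} a requirement $\mathbf r=(r_1,\dots,r_N)\ge 0$ if $\liminf_t\bar e_i(t)\ge r_i$ for all $i$.

\begin{define}
The \textbf{maximum feasibility region} $\mathbf R_{\max}$ is the set of requirements fulfilled by some scheduling algorithm \textit{without speedup}. That algorithm may know the job distribution and may use randomness, all past reports, and unlimited computation.
\end{define}

Let $n$ be $N+M+T$ plus the bit length of $\mathbf r$ and of the $P_{i,j}$. Our algorithms may toss coins with rational bias.

\begin{define}\label{define:efficient}
A scheduling algorithm, possibly with speedup, is \textbf{efficient and $p$-approximate} if there is a polynomial $f$ with the following two properties. It uses time at most $f(n+t)$ in frame $t$. Given any $\mathbf r\in\mathbf R_{\max}$, it achieves $\bar e_i(t)\ge r_i/p-\epsilon$ for all $i$, all $\epsilon\in(0,1)$, and all $t\ge f(n/\epsilon)$. When $p=1$, we call it \textbf{efficient and feasibility-optimal}.
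\end{define}

The bound on the convergence time is needed. Without it, an algorithm could wait exponentially many frames and then use exhaustive search. Our goal is to find the smallest speedup that admits an efficient feasibility-optimal algorithm.

\section{Scheduling algorithm design}

Section~\ref{subsection:queue} reduces the problem to a single frame. Section~\ref{subsection:one} treats $T=1$, and Section~\ref{subsection:many} treats every $T$. Section~\ref{subsection:lower} gives the matching lower bound.

\subsection{Virtual queueing network}\label{subsection:queue}

As in \cite{hsu,neely}, the master keeps virtual queues with $Q_i(1)=0$ and
\begin{align}
Q_i(t+1)=\max\{Q_i(t)+r_i-e_i(t),0\}. \label{eq:queue}
\end{align}
For jobs $\mathbf J$ and weights $\mathbf w\ge0$, let $OPT(\mathbf J,\mathbf w)$ be the largest expected weight of the jobs completed in one frame without speedup.

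\begin{lemma}\label{lemma:queue}
Let $\mathbf r\in\mathbf R_{\max}$. Suppose that in every frame
\begin{align}
E\big[\mathbf Q(t)\cdot\mathbf e(t)\,\big|\,\mathbf Q(t),\mathbf J(t)\big]\ge OPT(\mathbf J(t),\mathbf Q(t))-1. \label{eq:frame}
\end{align}
Then $\bar e_i(t)\ge r_i-\sqrt{(N+2)/t}$ for all $i$ and $t$.
\end{lemma}
\begin{proof}
Without speedup, the expected weight completed in any frame is at most $E[OPT(\mathbf J,\mathbf w)]$. Hence $\mathbf w\cdot\mathbf r\le E[OPT(\mathbf J,\mathbf w)]$ for every $\mathbf w\ge0$. Since $\mathbf J(t)$ is independent of $\mathbf Q(t)$, Eqs.~(\ref{eq:queue}) and (\ref{eq:frame}) give
\begin{align*}
&E\|\mathbf Q(t+1)\|^2-E\|\mathbf Q(t)\|^2\\
&\qquad\le N+2E[\mathbf Q(t)\cdot(\mathbf r-\mathbf e(t))]\le N+2.
\end{align*}
Thus $E[Q_i(t+1)]\le\sqrt{(N+2)t}$. Finally, $\sum_{\tau\le t}e_i(\tau)\ge tr_i-Q_i(t+1)$.
\end{proof}

It remains to achieve Eq.~(\ref{eq:frame}) in polynomial time. From now on we fix a frame, discard the empty jobs, and write $J_i=J_i(t)$ and $w_i=Q_i(t)$.

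\subsection{Frames with one slot}\label{subsection:one}

\begin{algorithm}[t]
Find $\mathbf x\in[0,1]^N$ maximizing $\sum_iw_ix_i\prod_{j\in J_i}P_{i,j}$ subject to $\sum_{i:j\in J_i}x_i\le1$ for all $j$\;
Admit each job $i$ independently with probability $x_i$\;
Each worker lists its admitted tasks by application index and cycles through this fixed list for $s$ slots, idling on the turn of a finished task\;
Update the queues by Eq.~(\ref{eq:queue})\;
\caption{One frame with speedup $s$, for $T=1$.}
\label{alg:one}
\end{algorithm}

Alg.~\ref{alg:one} does not avoid interference at all. A task occasionally receives no slot, but it often receives a second one. Because the worker is unreliable, the second attempt is valuable enough to pay for the loss.

\begin{theorem}\label{theorem:one}
Assume $T=1$ and Eq.~(\ref{eq:delta}). If $s\ge4$ and $s!\ge2/\delta$, then Alg.~\ref{alg:one} with speedup $s$ is efficient and feasibility-optimal.
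\end{theorem}
\begin{proof}
The linear program has value at least $OPT$: take $x_i$ to be the probability that an optimal policy attempts all tasks of job $i$.

Condition on the admission of job $i$, and fix $j\in J_i$. Let $X_j$ be the number of other admitted tasks at $W_j$, and let $a_j$ be the number of turns that job $i$ receives there. A union bound over $m$-subsets gives $\Pr[X_j\ge m]\le1/m!$. If $X_j<s$ then $a_j\ge1$, and if $X_j\le1$ then $a_j\ge2$. Therefore
\begin{align}
E[1-q_{i,j}^{a_j}]&\ge P_{i,j}\big(\Pr[a_j\ge1]+q_{i,j}\Pr[a_j\ge2]\big)\label{eq:second}\\
&\ge P_{i,j}(1-1/s!+\delta/2)\ge P_{i,j}.\nonumber
\end{align}
Each $a_j$ is a nonincreasing function of the independent admission indicators of the other jobs. By Harris's inequality \cite{harris},
\begin{align*}
E\prod_{j\in J_i}(1-q_{i,j}^{a_j})\ge\prod_{j\in J_i}E[1-q_{i,j}^{a_j}]\ge\prod_{j\in J_i}P_{i,j}.
\end{align*}
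The left side is the probability that the admitted job is completed. Hence Eq.~(\ref{eq:frame}) holds, and Lemma~\ref{lemma:queue} applies.
\end{proof}

\begin{example}
The simulations in \cite{hsu} have $P_{i,j}\le0.9$, so $s=4$ suffices there for any $N$ and $M$. If $P_{i,j}\le0.999999$, then $s=10$ suffices.
\end{example}

\begin{remark}
A speedup of two already removes the dependence on $M$. Put $\eta=\sqrt\delta/2$ and admit job $i$ with probability $\eta x_i$. Then $\Pr[a_j=0]\le\delta/8$ and $\Pr[a_j\ge2]\ge1/2$, so the right side of Eq.~(\ref{eq:second}) is still at least $P_{i,j}$. Running the queues with $\eta\mathbf r$ gives an efficient $(2/\sqrt\delta)$-approximate algorithm for $T=1$.
\end{remark}

\subsection{Frames with any number of slots}\label{subsection:many}

For $T\ge2$, an algorithm in the style of Alg.~\ref{alg:one} cannot succeed.

\begin{example}
Let $T=2$. Each of $N\ge2$ jobs has one task on a private worker, with success probability $1/N$, and one on a common worker, with success probability $1/2$. Attempt all private tasks first, and then give the common worker to a job whose private task finished. This completes at least $(1-1/e)/2$ jobs on average. Now suppose that the common worker ignores the other workers' reports. With speedup $s$ it finishes at most $2s$ tasks, and each of those jobs finishes its private task with probability at most $2s/N$. Such a rule needs $s=\Omega(\sqrt N)$.
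\end{example}

We must therefore compute adaptive policies, although a single job has exponentially many states. We first simplify the instance, then compute a policy for each job separately, and finally run these policies together.

\textit{Emulation.} Suppose that a worker makes $k$ attempts at a task with failure probability $q$. For any $q'\in[q^k,1]$, the master can turn them into one coin that fails with probability $q'$. If some attempt succeeds, it declares success with probability $(1-q')/(1-q^k)$, and otherwise it declares failure. If the task was already finished, it simply tosses the coin itself. In both cases the coin has the prescribed law given the past, and it shows success only if the task is really finished.

\textit{Rounding.} Within each job, take the largest failure probability $q$ not yet treated, replace all untreated values in $[q^2,q]$ by $q^2$, and repeat. Each $q_{i,j}$ is replaced by a number in $[q_{i,j}^2,q_{i,j}]$. By emulation, $OPT$ does not decrease, and one slot of the rounded instance can be carried out in two real slots. In the rest of this subsection and in Appendices~\ref{appendix:compute} and~\ref{appendix:complete}, probabilities and slots refer to the rounded instance. There, $q_{i,j}\ge\delta^2$ and
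\begin{align}
q_{i,j'}<q_{i,j}\quad\Longrightarrow\quad q_{i,j'}<q_{i,j}^2. \label{eq:separated}
\end{align}

\textit{Classification.} Let $\phi_{i,j}=q_{i,j}^T$ be the probability that a task fails even if it gets all $T$ slots. For $S\subseteq J_i$, define
\begin{align*}
\Gamma_i(S)=\prod_{j\in S}(1+\phi_{i,j}/2),\qquad g_i(S)=\min\{2,\Gamma_i(S)\}.
\end{align*}
Job $i$ is \textit{fragile} if $\sum_{j\in J_i}\phi_{i,j}\ge\log_2N$, and \textit{ordinary} otherwise. Fragile jobs gain so much from a speedup that they can be run one at a time. We split the tasks of an ordinary job into
\begin{align*}
K_i=\{j\in J_i:\phi_{i,j}>\theta\},\qquad U_i=J_i\setminus K_i,
\end{align*}
where $\theta=1/(16(2+\log_2N))$. Only the tasks in $K_i$ will be scheduled adaptively.

\begin{define}
A \textbf{plan} $\pi$ for job $i$ on a set $A\subseteq J_i$ is a randomized adaptive rule that runs for $T$ steps as if the job were alone. In each step it attempts any subset of the unfinished tasks of $A$. If all of $A$ is finished at the end, it may \textit{accept} the job. Let $\rho(\pi)$ be the probability of acceptance. Let $u_j(\pi)$ be the expected number of attempts at $j$ if $j\in A$, let it be $\rho(\pi)/P_{i,j}$ if $j\in J_i\setminus A$, and let it be $0$ otherwise.
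\end{define}

For $j\in A$, the product $P_{i,j}u_j(\pi)$ is the probability that task $j$ finishes. Hence
\begin{align}
u_j(\pi)\ge\rho(\pi)/P_{i,j}\quad\text{for all }j\in J_i. \label{eq:wald}
\end{align}

\textit{Boosting.} Let $\pi$ be a plan on $A$ and let $B\subseteq A$. For $0\le a\le T$, put
\begin{align*}
\beta_j(a)=(1+\phi_{i,j}/2)\,q_{i,j}^a-\phi_{i,j}/2.
\end{align*}
This function is positive and decreasing, with $\beta_j(0)=1$. The \textit{boosted process} $\pi^B$ does nothing with probability $1-g_i(B)/\Gamma_i(B)$. Otherwise it follows $\pi$, except that the $a$-th attempt at a task $j\in B$ fails with probability $\beta_j(a)/\beta_j(a-1)$.

\begin{lemma}\label{lemma:boost}
The process $\pi^B$ has the following properties.
\begin{itemize}
\item[(a)] Each attempt at task $j$ fails with probability at least $q_{i,j}^2$.
\item[(b)] It accepts with probability $g_i(B)\rho(\pi)$.
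\item[(c)] Let $j\in A$ and $x\ge1$. The expected number of attempts at $j$ in steps that begin with an unfinished set $S$ satisfying $\Gamma_i(S\cap B)\ge x$ is at most $2u_j(\pi)/x$.
\end{itemize}
\end{lemma}
\begin{proof}
Drop the indices of a task in $B$. Since $q^a\ge\phi$,
\begin{align*}
\frac{\beta(a)-q^2\beta(a-1)}{1-q}=\Big(1+\frac\phi2\Big)q^a-\frac{\phi(1+q)}2\ge0,
\end{align*}
which gives (a). Next, $\beta(a-1)-\beta(a)=(1+\phi/2)q^{a-1}(1-q)$ and $\beta(a)\le q^a$. So boosting multiplies the probability of a history by exactly $1+\phi/2$ for each finished task of $B$, and by at most one for each unfinished task. Including the initial coin, a history with unfinished set $S$ has its probability multiplied by at most $g_i(B)/\Gamma_i(S\cap B)$, with equality if $S=\emptyset$. This gives (b) and (c).
\end{proof}

Let $LP$ be the maximum of
\begin{align}
\sum_{i\text{ ordinary}}\frac{w_i\,\rho(\pi_i)}{g_i(U_i)} \label{eq:lp}
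\end{align}
over plans $\pi_i$ on $K_i$ with $\sum_iu_j(\pi_i)\le2T$ for every $j$.

\begin{lemma}\label{lemma:relax}
The ordinary jobs contribute at most $LP$ to $OPT$.
\end{lemma}
\begin{proof}
Fix an optimal policy that never attempts a finished task. Let $c_i$ be its probability of completing job $i$, and let $v_{i,j}$ be its expected number of attempts at task $j$ of that job. Then $\sum_iv_{i,j}\le T$.

Regard the outcomes of the other jobs as private randomness. The policy becomes a plan on $J_i$ that accepts upon completion. Boost this plan on $U_i$, and regard the outcomes on $U_i$ as private randomness too. We obtain a plan $\pi_i$ on $K_i$. By Lemma~\ref{lemma:boost}, $\rho(\pi_i)=g_i(U_i)c_i$ and $u_j(\pi_i)\le2v_{i,j}$ for $j\in K_i$. For $j\in U_i$, Eq.~(\ref{eq:wald}) gives $u_j(\pi_i)\le2c_i/P_{i,j}\le2v_{i,j}$. These plans are feasible, and their value is $\sum_{i\text{ ordinary}}w_ic_i$.
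\end{proof}

\begin{lemma}\label{lemma:compute}
In polynomial time one can compute plans $\pi_i$ on $K_i$, executable in polynomial time, such that $\sum_iu_j(\pi_i)\le8T$ for all $j$ and Eq.~(\ref{eq:lp}) is at least $LP-1$.
\end{lemma}
\begin{proof}
We compress the states of an ordinary job into polynomially many summaries. See Appendix~\ref{appendix:compute}.
\end{proof}

\begin{algorithm}[t]
Round the probabilities, classify the jobs, and compute the plans $\pi_i$ of Lemma~\ref{lemma:compute}\;
\tcc{Phase 1: $2T$ slots}
Pick one of the $N$ applications uniformly at random. If it has a fragile job, give that job all its workers\;
\tcc{Phase 2: $513T$ rounds of two slots}
Each ordinary job $i$ independently waits a uniform number of rounds in $\{0,\dots,512T-1\}$ and then runs $\pi_i^{K_i}$, one step per round. Each attempt is a \textit{request} to a worker\;
In each round, each worker grants the request with the largest $\Gamma_i(S_i)$, where $S_i$ is the set that $\pi_i^{K_i}$ regards as unfinished at the start of the round\;\label{line:priority}
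For a granted request, emulate the boosted coin with two attempts. For a refused request, the master tosses the boosted coin itself\;\label{line:coin}
\tcc{Phase 3: $\lceil38\sigma(\delta)\rceil T$ slots}
Each worker $W_j$ takes its tasks of all accepted jobs in decreasing order of $P_{i,j}$ and attempts each until it succeeds. Attempts at tasks finished earlier are emulated\;
Update the queues by Eq.~(\ref{eq:queue})\;
\caption{One frame, for any $T$. Ties are broken by application index.}
\label{alg:many}
\end{algorithm}

Alg.~\ref{alg:many} runs these plans together. Line~\ref{line:coin} is possible by Lemma~\ref{lemma:boost}(a). A job proceeds in the same way whether or not its request is granted, which keeps the boosted processes independent. The price is that a refused request may produce a \textit{fictitious} success. Phase~3 repairs these successes and also executes the tasks in $U_i$. By Lemma~\ref{lemma:boost}(c), requests of priority at least $x$ occur with frequency $O(1/x)$. So Line~\ref{line:priority} rarely refuses a job that still has many risky tasks.

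\begin{lemma}\label{lemma:complete}
Alg.~\ref{alg:many} completes each ordinary job $i$ with probability at least $\rho(\pi_i)/g_i(U_i)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appendix:complete}.
\end{proof}

\begin{theorem}\label{theorem:main}
Assume Eq.~(\ref{eq:delta}). For all $N$, $M$, $T$, and job distributions, Alg.~\ref{alg:many} is efficient and feasibility-optimal with speedup
\begin{align*}
s=2056+2\lceil38\sigma(\delta)\rceil=O(\sigma(\delta)).
\end{align*}
For every $\mathbf r\in\mathbf R_{\max}$, it achieves $\bar e_i(t)\ge r_i-\sqrt{(N+2)/t}$.
\end{theorem}
\begin{proof}
The three phases use $(1028+\lceil38\sigma(\delta)\rceil)T$ slots of the rounded instance, and hence $sT$ real slots. Note that $\sigma(\delta)\ge1$. Since $1+\phi\ge2^\phi$ on $[0,1]$, Phase~1 completes a fragile job $i$ with probability
\begin{align*}
\frac1N\prod_{j\in J_i}(1-\phi_{i,j}^2)&\ge\frac{2^{\sum_{j\in J_i}\phi_{i,j}}}{N}\prod_{j\in J_i}(1-\phi_{i,j})\\
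&\ge\prod_{j\in J_i}(1-\phi_{i,j}).
\end{align*}
No policy with $T$ slots completes that job with higher probability. By Lemmas~\ref{lemma:relax}--\ref{lemma:complete}, the expected weight of the completed ordinary jobs is at least their contribution to $OPT$ minus one. Thus Eq.~(\ref{eq:frame}) holds, and Lemma~\ref{lemma:queue} applies.
\end{proof}

\subsection{Necessity of the speedup}\label{subsection:lower}

Below the order $\sigma(\delta)$, even approximating the region is hard.

\begin{theorem}\label{theorem:lower}
There is an absolute constant $c>0$ with the following property. Fix a rational $\delta\in(0,1)$ and an integer $s$ with $2\le s\le c\,\sigma(\delta)$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm with speedup $s$ is efficient and $s$-approximate. This holds even when $T=1$, every $P_{i,j}$ equals $1-\delta$, and the applications draw their jobs independently from one known distribution.
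\end{theorem}
\begin{proof}
We reduce from label cover. See Appendix~\ref{appendix:lower}.
\end{proof}

By Theorems~\ref{theorem:main} and~\ref{theorem:lower}, unless $\mathrm{NP}=\mathrm{RP}$, the least speedup that admits an efficient feasibility-optimal algorithm for all networks satisfying Eq.~(\ref{eq:delta}) is $\Theta(\sigma(\delta))$.

\section{Concluding remarks}

For memoryless workers whose attempts fail with probability at least $\delta$, the factor $\sqrt M$ lost by the greedy algorithm can be exchanged for a speedup that depends only on $\delta$. Its order is optimal unless $\mathrm{NP}=\mathrm{RP}$. Alg.~\ref{alg:one} needs one linear program per frame and a small speedup. Alg.~\ref{alg:many} establishes the order for all frame lengths, but its constant is too large for practice, and we have not optimized it. The best constant, correlated failures, and coded jobs remain open.

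\appendices

\section{Proof of Lemma~\ref{lemma:compute}}\label{appendix:compute}

We first solve a priced problem for a single job.

\begin{lemma}\label{lemma:oracle}
Given an ordinary job $i$, a reward $w\ge0$, and prices $\boldsymbol\lambda\ge0$, one can compute in polynomial time a deterministic plan $\pi$ on $K_i$, together with $\rho(\pi)$ and $\mathbf u(\pi)$, such that every plan $\pi'$ on $K_i$ satisfies
\begin{align*}
w\rho(\pi)-\tfrac14\boldsymbol\lambda\cdot\mathbf u(\pi)\ge w\rho(\pi')-\boldsymbol\lambda\cdot\mathbf u(\pi').
\end{align*}
\end{lemma}
\begin{proof}
Put $\kappa_j=\lambda_j/P_{i,j}$ and $\hat w=w-\sum_{j\in U_i}\kappa_j$. Let the \textit{cost} $C$ of a run be the sum of $\kappa_j$ over its finished tasks in $K_i$. Task $j\in K_i$ finishes with probability $P_{i,j}u_j$, so
\begin{align}
w\rho-\boldsymbol\lambda\cdot\mathbf u=\hat w\rho-E[C]. \label{eq:cost}
\end{align}
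Group the tasks of $K_i$ into \textit{classes} of equal $q_{i,j}$, and sort each class by nondecreasing $\kappa_j$.

\textit{Step 1: prefix plans suffice.} Call a plan a \textit{prefix plan} if, in every step and every class, it attempts an initial segment of the unfinished tasks. Let $V_\tau(S)$ be the optimal value of Eq.~(\ref{eq:cost}) with $\tau$ steps left and unfinished set $S$. Let $a$ precede $b$ in a class, with $a,b\notin S$. Letting $b$ play the role of $a$ shows that
\begin{align*}
V_\tau(S\cup\{b\})-\kappa_a\ge V_\tau(S\cup\{a\})-\kappa_b.
\end{align*}
Suppose that an optimal action attempts $b$ but not the unfinished task $a$, and attempt $a$ instead. After a failure the state is the same. After a success, the displayed inequality shows that we are no worse off. Repeating this exchange, we see that some prefix plan maximizes Eq.~(\ref{eq:cost}).

\textit{Step 2: a modified cost.} Round each positive $\kappa_j$ down to an integer power of two, called its \textit{level}. Zero has level zero. In a class of $k$ tasks, let $F$ be the highest level of a finished task, or $0$ if there is none. Call a task \textit{free} if its level is at most $F/k$. When a task finishes, charge its level, unless it was free at the start of that step. Let $\tilde C$ be the total charge over all classes. Then
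\begin{align}
\tilde C\le C\le4\tilde C. \label{eq:modified}
\end{align}
Indeed, the uncharged levels in a class sum to at most the final value of $F$. If that value is positive, it was charged in the step when it was first reached. So omitting the free tasks loses at most a factor two, and so does the rounding.

\textit{Step 3: summaries.} The \textit{summary} of a class consists of $F$, the number of unfinished free tasks, and the number of unfinished tasks at each level in $(F/k,F]$. All tasks above level $F$ are unfinished. A summary is a function of the unfinished set and has at most $\log_2k+3$ entries, each with at most $k+1$ values. So a class has at most
\begin{align*}
\min\{2^k,(k+1)^{\log_2k+3}\}
\end{align*}
summaries, and at most $k+1$ prefix actions.

The summary and the action determine how many tasks are attempted among the free ones and at each other level. The numbers of successes are independent binomial variables, and they determine the charge and the next summary. To compute the transition probabilities, condition on the new $F$; the successes at levels that become free then merge into one binomial variable. Thus maximizing $\hat w\rho-E[\tilde C]$ over prefix plans is a Markov decision problem on tuples of summaries, with horizon $T$.

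\textit{Step 4: counting.} The job is ordinary. Hence the classes with $\phi\ge1/2$ contain at most $2\log_2N$ tasks in total, and they contribute a factor of at most $N^2$ to the numbers of states and actions. By Eq.~(\ref{eq:separated}), at most $1+\log_2\log_2(1/\theta)$ classes have $\theta<\phi<1/2$. Each has $k\le\theta^{-1}\log_2N=O(\log^2N)$ tasks, so together they contribute a factor $N^{o(1)}$. Backward induction therefore finds an optimal deterministic plan $\pi$ in polynomial time. By Eq.~(\ref{eq:modified}),
\begin{align*}
w\rho(\pi)-\tfrac14\boldsymbol\lambda\cdot\mathbf u(\pi)&\ge\hat w\rho(\pi)-E_\pi[\tilde C]\\
&\ge\max_{\pi'\text{ prefix}}\big(\hat w\rho(\pi')-E_{\pi'}[C]\big).
\end{align*}
Step~1 now gives the claimed inequality.

A forward pass computes $\rho(\pi)$. To compute $u_j(\pi)$ for $j\in K_i$, also record whether $j$ is unfinished and how many unfinished tasks precede it in its class. This splits one group of consecutive tasks at $j$, so the enlarged process is again a Markov chain of polynomial size.
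\end{proof}

We now use the ellipsoid method with approximate separation, as in \cite{carr}. Put $w_i'=w_i/g_i(U_i)$. For a number $Z\ge0$, consider the following system in $\mathbf z,\boldsymbol\lambda\ge0$:
\begin{align}
&\textstyle\sum_iz_i+2T\sum_j\lambda_j\le Z,\label{eq:dual1}\\
&z_i\ge w'_i\rho(\pi)-\tfrac14\boldsymbol\lambda\cdot\mathbf u(\pi)\quad\text{for all $i$ and $\pi$}.\label{eq:dual2}
\end{align}
At a nonnegative query point satisfying Eq.~(\ref{eq:dual1}), test Eq.~(\ref{eq:dual2}) only on the plans returned by Lemma~\ref{lemma:oracle}. These plans are deterministic, so their coefficients have polynomial bit length, independently of the query point. There are two outcomes.
\begin{itemize}
\item At some query point no tested constraint is violated. Then $z_i\ge w_i'\rho(\pi')-\boldsymbol\lambda\cdot\mathbf u(\pi')$ for all $i$ and all plans $\pi'$. Summing over the plans that attain $LP$ gives $LP\le Z$.
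\item Otherwise the method stops in polynomial time with an infeasible subsystem \cite[Ch.~6]{gls}. By linear programming duality, the plans in that subsystem have weights $x_{i,\pi}\ge0$ with $\sum_\pi x_{i,\pi}\le1$, $\sum_{i,\pi}x_{i,\pi}u_j(\pi)\le8T$, and $\sum_{i,\pi}x_{i,\pi}w_i'\rho(\pi)>Z$. We compute these weights. Job $i$ follows $\pi$ with probability $x_{i,\pi}$, and with the remaining probability it does nothing and does not accept.
\end{itemize}
A binary search for $Z$ in $[0,\sum_iw_i]$, stopped when the interval has length at most one, proves Lemma~\ref{lemma:compute}.

\section{Proof of Lemma~\ref{lemma:complete}}\label{appendix:complete}

Let $H_i$ consist of the delay and the complete history of $\pi_i^{K_i}$ for an ordinary job $i$. Given the past, the coins in Line~\ref{line:coin} are independent, and the bias of each depends only on the history of its own job. Hence the $H_i$ are independent, and each has the law of the boosted process with an independent delay. By Lemma~\ref{lemma:boost}(b), job $i$ is accepted with probability $y_i=g_i(K_i)\rho(\pi_i)$. Eq.~(\ref{eq:wald}) and Lemma~\ref{lemma:compute} give
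\begin{align}
\sum_{i:j\in J_i}y_i/P_{i,j}\le16T\quad\text{for all }j. \label{eq:load}
\end{align}
Call a task of an accepted job \textit{late} if it has no success in Phase~3.

\begin{lemma}\label{lemma:late}
Condition on an accepting $H_i$ and, optionally, on $H_l$ for one other job $l$. Then task $j\in J_i$ is late with probability at most $4\phi_{i,j}^2$.
\end{lemma}
\begin{proof}
Drop the index $j$, and put $h=\frac12\ln(1/q_i)$. Then $\phi_i=e^{-2hT}$ and $h\le\ln(1/\delta)$. Let $\xi_k$ be the geometric number of attempts that the task of job $k$ needs in Phase~3. These variables are independent of each other and of the histories.

If $q_k\le q_i$, then $h\le P_i/(2q_i)\le P_k/(2q_k)$, and therefore
\begin{align*}
E[(1+h)^{\xi_k}]=1+\frac{h}{P_k-q_kh}\le1+\frac{2h}{P_k}.
\end{align*}
Moreover, $2h/P_k\le2h/(1-e^{-2h})\le1+2h$, so this expectation is at most $2e^h$.

Let $D$ be the sum of $\xi_k$ over job $i$ and the accepted jobs ahead of it at this worker. Bound the factors of jobs $i$ and $l$ by $2e^h$ each. The remaining jobs are accepted independently, so Eq.~(\ref{eq:load}) gives
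\begin{align*}
E[(1+h)^D]\le4e^{2h}\prod_k\Big(1+\frac{2hy_k}{P_k}\Big)\le4e^{34hT}.
\end{align*}
The function $h/\ln(1+h)$ is increasing, so Phase~3 has at least $38Th/\ln(1+h)$ slots. By Markov's inequality, $D$ exceeds that number with probability at most $4e^{-4hT}=4\phi_i^2$.
\end{proof}

Fix an accepting $H_i$. Job $i$ is completed unless a task of $U_i$ is late, or a task of $K_i$ both had a fictitious success and is late.

\textit{Tasks in $U_i$.} Put $\Phi=\sum_{j\in U_i}\phi_{i,j}<\log_2N$. By Lemma~\ref{lemma:late}, the first event has probability at most
\begin{align}
4\theta\Phi\le\frac14\cdot\frac{\Phi}{2+\Phi}\le\frac14\Big(1-\frac1{\Gamma_i(U_i)}\Big), \label{eq:lossU}
\end{align}
where we used $\Gamma_i(U_i)\ge1+\Phi/2$.

\textit{Tasks in $K_i$.} List these tasks as $j_1,j_2,\dots$ in the reverse of the order in which they finish in $H_i$, breaking ties arbitrarily. Put $G_0=1$ and $G_m=\Gamma_i(\{j_1,\dots,j_m\})$. In the round in which $j_m$ finishes, job $i$ has priority at least $G_m$. That success is fictitious only if some job $l\ne i$ requests the same worker in that round with priority at least $G_m$.

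For each $l$, this event is determined by $H_l$. The delay of job $l$ is uniform over $512T$ values, so by Lemma~\ref{lemma:boost}(c) the event has probability at most $2u_{j_m}(\pi_l)/(512TG_m)$. These probabilities sum over $l$ to at most $1/(32G_m)$. Apply Lemma~\ref{lemma:late} conditionally on $H_l$, and use $\phi^2\le\phi$. The probability that $j_m$ is both fictitious and late is then at most
\begin{align*}
\frac{\phi_{i,j_m}}{8G_m}=\frac14\Big(\frac1{G_{m-1}}-\frac1{G_m}\Big).
\end{align*}
The sum over $m$ telescopes to
\begin{align}
\frac14\Big(1-\frac1{\Gamma_i(K_i)}\Big). \label{eq:lossK}
\end{align}

For every $S$ we have $1-1/\Gamma_i(S)\le2(1-1/g_i(S))$. By Eqs.~(\ref{eq:lossU}) and~(\ref{eq:lossK}), an accepted job is therefore completed with probability at least
\begin{align*}
\frac1{2g_i(K_i)}+\frac1{2g_i(U_i)}\ge\frac1{g_i(K_i)\,g_i(U_i)}.
\end{align*}
Multiplying by $y_i=g_i(K_i)\rho(\pi_i)$ proves Lemma~\ref{lemma:complete}.

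\section{Proof of Theorem~\ref{theorem:lower}}\label{appendix:lower}

A label cover instance is a bipartite graph with edge set $\mathcal E$, a set of labels for each vertex, and a nonempty set of allowed label pairs for each edge. We use the following consequence of the PCP theorem and parallel repetition \cite{almss,raz,feige}. There is a constant $\alpha>0$ such that, for every integer $m\ge1$, it is NP-hard to distinguish the following two cases on instances whose degrees and label sets have size at most $7^m$:
\begin{itemize}
\item YES: some labeling satisfies all edges.
\item NO: every labeling satisfies at most $2^{-\alpha m}|\mathcal E|$ edges.
\end{itemize}
Take the least $m$ with $2^{-\alpha m}\le1/(8s^4)$. Then $7^m\le s^{O(1)}$.

\textit{Construction.} A \textit{template} is an edge together with an allowed label pair. At most $\Delta=7^{3m}$ templates touch any vertex. Give each template a private worker. In addition, for each vertex $v$ and each set of $s+1$ templates that give $v$ pairwise different labels, create a worker needed by exactly those templates. Using cliques of size $s+1$ as constraints is an idea from \cite{ck}. Since $s$ is fixed, the construction has polynomial size.

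A template needs at most $k=1+2\Delta^s$ workers, and $2k\le s^{bs}$ for an absolute constant $b\ge1$. Put $c=1/b$ and $\ell=\ln(1/\delta)$. Since $s\le c\,\sigma(\delta)\le1+\ell$, we have
\begin{align*}
bs\ln s\le\sigma(\delta)\ln(1+\ell)=\ell.
\end{align*}
Thus $k\delta\le1/2$.

Let $T=1$ and $P_{i,j}=1-\delta$, and let $N$ be the number of templates. In every frame, each application independently draws a uniformly random template as its job. The requirement is $r_i=|\mathcal E|/(4N)$ for all $i$.

\textit{YES case.} The $|\mathcal E|$ templates that agree with a satisfying labeling share no worker. Each is drawn by some application with probability at least $1-1/e>1/2$. Without speedup, run one uniformly chosen copy of each such template that is drawn. It is completed with probability at least $1-k\delta\ge1/2$. By symmetry among the applications, $\mathbf r\in\mathbf R_{\max}$.

\textit{NO case.} With speedup $s$, a worker finishes at most $s$ tasks per frame. Let $\mathcal T$ be the set of templates completed in a frame. By construction, they give each vertex at most $s$ different labels. Choose one of these labels uniformly and independently at each vertex, and label the untouched vertices arbitrarily. Each template in $\mathcal T$ agrees with this labeling with probability at least $1/s^2$, and at most one template per edge can agree with it. Hence $|\mathcal T|/s^2\le|\mathcal E|/(8s^4)$. The private workers allow at most $s$ completed copies of a template. So every frame has at most $|\mathcal E|/(8s)$ completed jobs.

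\textit{Decision procedure.} Suppose that an efficient $s$-approximate algorithm with speedup $s$ exists. Put $\epsilon=|\mathcal E|/(16sN)$, and simulate the algorithm, within its time bound, for $\lceil f(n/\epsilon)\rceil$ frames. Answer YES if the average number of completed jobs per frame exceeds $|\mathcal E|/(8s)$. This never happens in the NO case. In the YES case, the average is at most $N$ and has expectation at least
\begin{align*}
N\Big(\frac{|\mathcal E|}{4sN}-\epsilon\Big)=\frac{|\mathcal E|}{8s}+N\epsilon.
\end{align*}
It therefore exceeds the threshold with probability at least $\epsilon$. Repeating the simulation $\lceil1/\epsilon\rceil$ times gives a polynomial-time algorithm with one-sided error, so $\mathrm{NP}=\mathrm{RP}$.

\end{document}
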